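# A short analysis of sampling sketches for asynchronous streams over sliding windows

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the sketches of Xu, Tirthapura and Busch for the sum and the median of the recent elements of a stream that arrives out of timestamp order. Their main theorem gives an $(\epsilon,\delta)$-estimate of the sum of positive integers in a sliding window from $O(\epsilon^{-2}\log(1/\delta)\log V_{max})$ stored elements, where $V_{max}$ is a known bound on the sum. We give a short, self-contained proof for the same algorithm and sample size. As in the original, the coins are independent, and the stream and the query do not depend on them. The estimates at successive sampling levels form a martingale, so one calculation at one level shows both that the answer is accurate and that the samples have room for it. The same calculation handles the median, with one eighth of the original sample size. Both guarantees extend to unions of independently sketched streams.

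**Keywords** Data streams · Asynchronous streams · Sliding window · Sum · Median · Martingale

## 1 Introduction

A network monitor is often asked about the recent past: how much traffic was sent in the last hour, or what a typical sensor reading was in the last minute. It cannot afford to keep all the data, and network delays mean that the latest arrivals need not be the latest observations. Xu, Tirthapura and Busch [13] showed that a few random samples suffice to answer such questions. Their algorithms take a few lines, but the analysis passes through ten lemmas for the sum and eight more for the median. We show that one deterministic lemma and one probabilistic lemma suffice for both.

*Asynchronous streams.* We work in the model of [13]. An aggregator receives a stream $R$ of elements $d=(v,t)$, with value $v$ and timestamp $t$, in arbitrary order. Separate arrivals count as separate elements. The current time $c$ never decreases, and no received timestamp exceeds it. A query gives a width $w\le W$, where $W$ is known in advance, and concerns the window
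$$R_w=\{(v,t)\in R : t\ge c-w\}.$$
All probabilities refer to a fixed stream and a fixed query. They are taken over the coins of the algorithm, which are independent for different elements.

*Distributed streams.* Several aggregators with a common clock may each sketch a stream of their own. The sketches are then merged along a tree, and the root answers queries about the union.

### 1.1 Contributions

The algorithms and their resource bounds are due to [13]. Our contribution is the correctness proof. It assumes no concentration inequality, and the only standard inequality from probability that it uses is Jensen's.

#### 1.1.1 Sum

Suppose the values are positive integers, and the sum $V$ of the values in $R_w$ has a known upper bound $V_{max}$.

**Definition 1** Let $0<\epsilon,\delta<1$. An algorithm gives an *$(\epsilon,\delta)$-estimate* of $V$ if, with probability greater than $1-\delta$, it returns a number within $\epsilon V$ of $V$.

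We prove the main theorem of [13] (Theorem 1 there and here), together with the accompanying bounds.

- For any $w\le W$, the sketch gives an $(\epsilon,\delta)$-estimate of $V$.
- It occupies $O(\epsilon^{-2}\log(1/\delta)\,(\log V_{max})\,\sigma)$ bits, where $\sigma$ bits hold one element.
- An update takes time $O(\log\log(1/\delta)+\log(1/\epsilon))$ and a query takes time $O(\epsilon^{-2}\log(1/\delta)\log V_{max})$. These are worst-case bounds in the cost model of [13], recalled in Sect. 2.4.

#### 1.1.2 Median

Suppose the values are totally ordered, and $N=|R_w|\ge1$ has a known upper bound $N_{max}$. Rank the elements of $R_w$ by value, breaking ties in a fixed way.

**Definition 2** Let $0<\epsilon<1/2$ and $0<\delta<1$. An algorithm gives an *$(\epsilon,\delta)$-approximate median* if, with probability at least $1-\delta$, it returns an element with rank in $[(1/2-\epsilon)N,(1/2+\epsilon)N]$.

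As in [13], the sketch returns an exact median if the window fits in one sample, and an $(\epsilon,\delta)$-approximate median otherwise. We need samples of size $12\epsilon^{-2}\ln(8/\delta)$, where [13] uses $96\epsilon^{-2}\ln(8/\delta)$.

#### 1.1.3 Union of sketches

Both proofs apply unchanged to merged sketches. The local sketches must use common parameters and independent coins, and $V_{max}$ or $N_{max}$ must be valid for the union.

### 1.2 Related work

Datar et al. [5] studied sums over sliding windows when elements arrive in order. The asynchronous problem was introduced in [13] and its conference version, which contain the only proofs of Theorem 1 that we know.

The proof in [13] splits the estimate at each level into a constant part and a random part, and applies three forms of the Chernoff bound. It shows that the resulting error probabilities decay geometrically, and sums them over levels. A further tail estimate bounds the level used by the query. The median then needs its own argument, conditioned on the sample size. We keep the reference level of [13], and the observation in its Lemma 10 that an estimate bounds the size of its sample. We dispense with the Chernoff case analysis, the summation of tail bounds over levels, the further tail estimate, and the separate concentration argument for the median.

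Busch and Tirthapura [1] gave a deterministic sketch for the sum. Its space depends more mildly on $1/\epsilon$ but has an extra factor $\log W$. Cormode, Korn and Tirthapura [2] gave deterministic sketches for quantiles and other time-decayed aggregates. Cormode, Tirthapura and Xu [3] gave a sampling sketch that also tolerates duplicates, with update time polylogarithmic in the size of the data. These are different algorithms with different resource bounds.

At a fixed level, the estimator is that of threshold sampling, due to Duffield, Lund and Thorup [7]. The difficulty is that the threshold depends on the sample, as it does in priority sampling. For the latter, Thorup [11] proves concentration through a union of fixed-threshold events with geometrically decreasing probabilities. His method tolerates limited independence, which ours does not. Daliri et al. [4] give a short proof of a variance bound, also by comparing the estimate with the sample size. Ting [12] gives conditions under which adaptive thresholds preserve unbiasedness.

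Closest in aim is the work of Karayel et al. [8]. They simplify the analysis of an adaptive sampler for distinct elements, using an expectation inequality that is preserved along the stream and yields Chernoff bounds. Our argument concerns weighted elements and runs along the levels.

The probabilistic ideas we use are classical. For equal weights, the rescaled count of points below a threshold is a well-known martingale, used for example by Storey, Taylor and Siegmund [10] to handle a data-dependent threshold. Lin, Mirrokni and Woodruff [9] obtain a martingale by revealing sampling layers in order, in the setting of cut sparsification. Our Lemma 2 combines the argument for Doob's maximal inequality [6] with Bernstein's exponential moment estimate, and we prove both steps.

## 2 Sum of positive integers

### 2.1 Intuition

Think of each element as a gambler whose initial fortune is its value. In round $i$, every gambler with a positive fortune below $2^i$ stakes all of it on a fair bet that pays $2^i$ or nothing. The level of an element is the last round it survives. The sketch reports the total fortune after some round, and this round is chosen by looking at the outcomes.

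Let $k$ be a round with $2^k$ about $2V/\alpha$, where $\alpha$ is the capacity of a sample. The bets are fair, so a large error in any earlier round persists, on average, until round $k$. A calculation for round $k$ alone therefore shows that the total is likely to stay near $V$ throughout rounds $0,\dots,k$. If it does, at most $\alpha$ gamblers survive round $k$, since each of them holds at least $2^k$. The sketch has room for all of these, so it reports one of the rounds $0,\dots,k$.

### 2.2 Formal description of the algorithm

Let $M=\lceil\log_2V_{max}\rceil$ and $\alpha=12\epsilon^{-2}\ln(8/\delta)$. The correctness proofs hold for any larger $\alpha$ as well. For $0\le j\le M$, the sketch has a sample $S_j$, initially empty, and records the largest timestamp $t_j$ discarded from it, initially $-\infty$.

**Procedure** *Insert*$(d,j)$

1. Add $d$ to $S_j$.
2. While $|S_j|>\alpha$, discard an element of $S_j$ with the least timestamp $t'$, and set $t_j\leftarrow\max(t_j,t')$.

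**Procedure** *SumProcess*$(d=(v,t))$

1. If $t<c-W$, return. (Such an element lies in no future window.)
2. Let $\ell$ be the least integer with $2^\ell>v$.
3. With probability $v/2^\ell$, let $z$ be the number of fair coin flips up to and including the first tail. Otherwise let $z=0$.
4. Set $L(d)=\min(\ell-1+z,M)$ and call *Insert*$(d,L(d))$.

**Procedure** *SumQuery*$(w)$

1. Find the least $\ell'\in\{0,\dots,M\}$ such that $t_j<c-w$ for all $j\ge\ell'$. Fail if there is none.
2. Return the sum of $\max(v,2^{\ell'})$ over all $(v,t)\in S_{\ell'}\cup\dots\cup S_M$ with $t\ge c-w$.

This is the algorithm of [13], written so as to cover also the boundary cases $v\ge 2^M$ and $c-w<0$. The levels $L(d)$ are independent, and
$$\Pr[L(d)\ge i]=\frac{v}{\max(v,2^i)}\qquad(0\le i\le M).\tag{1}$$
Indeed, the probability is $1$ for $i<\ell$, and $(v/2^\ell)\,2^{-(i-\ell)}$ for $i\ge\ell$.

### 2.3 Correctness proof

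The first lemma contains everything we need about timestamps and arrival order.

**Lemma 1** *We have $t_j<c-w$ if and only if at most $\alpha$ elements of $R_w$ were inserted into $S_j$. In that case all of them are still in $S_j$.*

*Proof* The inequality $t_j<c-w$ says that no element of $R_w$ was discarded from $S_j$. If more than $\alpha$ were inserted, one was discarded. Conversely, a discarded element is the oldest of more than $\alpha$ elements, and if it lies in $R_w$ then so do they all. ∎

**Definition 3** For $d=(v,t)\in R_w$ and $0\le i\le M$, let
$$y_i(d)=\begin{cases}\max(v,2^i)&\text{if }L(d)\ge i,\\0&\text{otherwise,}\end{cases}\qquad\qquad Y_i=\sum_{d\in R_w}y_i(d).$$
Let $k$ be the least nonnegative integer with $2V\le\alpha2^k$.

Note that $y_0(d)=v$, and that $E[y_i(d)]=v$ by (1). The integer $k$ is not random, and $k\le M$ because $V\le2^M$ and $\alpha\ge2$.

**Lemma 2** *Fix a sign $s(d)\in\{-1,1\}$ for each $d\in R_w$, and let*
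$$D_i=\sum_{d=(v,t)\in R_w}s(d)\,(y_i(d)-v).$$
*The event $B$ that $D_i>\epsilon V$ for some $i\le k$ has probability at most $\delta/8$.*

*Proof* We may assume $\Pr[B]>0$. Since $D_0=0$, this forces $k\ge1$, and then $V/2^k>\alpha/4$ by the minimality of $k$. Put $\lambda=2\epsilon/(3\cdot2^k)$.

Let $i\le k$, and condition on the values $\min(L(d),i)$ for all $d\in R_w$. These determine $D_0,\dots,D_i$. If $L(d)<i$, then $y_k(d)=y_i(d)=0$. Otherwise, by (1) and independence, $L(d)\ge k$ with conditional probability $\max(v,2^i)/\max(v,2^k)$. In both cases $y_k(d)$ has conditional mean $y_i(d)$, so $D_k$ has conditional mean $D_i$. Partitioning $B$ according to the first $i$ with $D_i>\epsilon V$, we obtain $E[D_k\mid B]\ge\epsilon V$. By Jensen's inequality,
$$E[e^{\lambda D_k}]\ \ge\ \Pr[B]\;E[e^{\lambda D_k}\mid B]\ \ge\ \Pr[B]\,e^{\lambda\epsilon V}.\tag{2}$$

Now $D_k$ is a sum of independent terms $\xi=s(d)(y_k(d)-v)$ of mean zero. Each satisfies $|\xi|\le2^k$ and $E[\xi^2]\le2^kv$. Indeed, if $v\ge2^k$ then $\xi=0$, and otherwise $y_k(d)\in\{0,2^k\}$ and $E[\xi^2]\le E[y_k(d)^2]=2^kv$. For $|x|\le1$ we have $e^x\le1+x+\frac34x^2$, because $\sum_{n\ge2}1/n!<\frac34$. As $|\lambda\xi|\le1$, it follows that
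$$E[e^{\lambda D_k}]\ \le\prod_{(v,t)\in R_w}\left(1+\tfrac34\lambda^22^kv\right)\ \le\ \exp\left(\tfrac34\lambda^22^kV\right).\tag{3}$$
Together, (2) and (3) give
$$\Pr[B]\le\exp\left(\tfrac34\lambda^22^kV-\lambda\epsilon V\right)=\exp\left(-\frac{\epsilon^2V}{3\cdot2^k}\right)\le e^{-\epsilon^2\alpha/12}\le\frac\delta8.\qquad∎$$

**Theorem 1** *Let $0<\epsilon,\delta<1$. Fix a stream with positive integer values and a query $w\le W$ with $V\le V_{max}$. With probability at least $1-\delta/4$, SumQuery$(w)$ returns a number within $\epsilon V$ of $V$. In particular, it gives an $(\epsilon,\delta)$-estimate of $V$.*

*Proof* Apply Lemma 2 with all signs $1$, and with all signs $-1$. With probability at least $1-\delta/4$,
$$|Y_i-V|\le\epsilon V\qquad\text{for all }i\le k.\tag{4}$$
Assume (4). Then $Y_k\le2V\le\alpha2^k$. Every element of $R_w$ with $L(d)\ge k$ contributes at least $2^k$ to $Y_k$, so there are at most $\alpha$ such elements. By Lemma 1, $t_j<c-w$ for all $j\ge k$. Hence $\ell'$ exists and $\ell'\le k$.

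By Lemma 1 again, the sketch still holds every element of $R_w$ with $L(d)\ge\ell'$. The answer is therefore $Y_{\ell'}$, which is within $\epsilon V$ of $V$ by (4). ∎

If $|R_w|\le\alpha$, Lemma 1 gives $\ell'=0$, and the answer $Y_0=V$ is always exact.

### 2.4 Complexity

As in [13], we charge constant time for arithmetic, for computing $\ell$, and for drawing a biased bit or a geometric random variable. Logarithms in asymptotic bounds are taken to be at least $1$.

**Lemma 3** *The sketch for the sum meets the space and time bounds of Sect. 1.1.1.*

*Proof* Each of the $M+1$ levels holds one timestamp and at most $\alpha$ elements, for a total of $O((M+1)\alpha\sigma)$ bits. Keep each sample in a heap ordered by timestamp. An update makes at most one insertion and one deletion, in time $O(\log\alpha)$. A query scans the sketch in time $O((M+1)\alpha)$. Substituting the values of $M$ and $\alpha$ gives the bounds. ∎

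## 3 Computing the median

For the median, each element has weight $1$ whatever its value, and is stored at every level that it reaches.

### 3.1 Formal description of the algorithm

Let $M=\lceil\log_2N_{max}\rceil$, and keep $\alpha$ and the initialization from Sect. 2.2. The procedures are again those of [13].

**Procedure** *MedianProcess*$(d=(v,t))$

1. If $t<c-W$, return.
2. Flip a fair coin until a tail appears or $M$ heads have appeared. Let $L(d)$ be the number of heads.
3. Call *Insert*$(d,j)$ for $j=0,\dots,L(d)$.

**Procedure** *MedianQuery*$(w)$

1. Find the least $\ell'$ with $t_{\ell'}<c-w$. Fail if there is none.
2. Return a median (lower or upper) of the elements of $S_{\ell'}$ with $t\ge c-w$. Fail if there are none.

### 3.2 Correctness proof

Let $T_i=\{d\in R_w:L(d)\ge i\}$. The levels are independent and satisfy (1) with $v$ replaced by $1$. Thus Definition 3 and Lemma 2 apply with all values replaced by $1$, so that $V=N$ and $Y_i=2^i|T_i|$. Lemma 1 concerns only *Insert*, and now says that $t_i<c-w$ exactly when $|T_i|\le\alpha$. It also shows that the set used in Step 2 of the query is $T_{\ell'}$.

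**Theorem 2** *Let $0<\epsilon<1/2$ and $0<\delta<1$. Fix a stream and a query $w\le W$ with $1\le N\le N_{max}$. If $N\le\alpha$, then MedianQuery$(w)$ returns an exact median of $R_w$. Otherwise it gives an $(\epsilon,\delta)$-approximate median.*

*Proof* If $N\le\alpha$, then $\ell'=0$ and $T_0=R_w$. So let $N>\alpha$, which implies $\epsilon N>2$.

Let $A^-$ consist of the elements of rank below $(1/2-\epsilon)N$, and $A^+$ of those of rank above $(1/2+\epsilon)N$. Each set has fewer than $(1/2-\epsilon)N+1$ elements. Apply Lemma 2 with all signs $1$, and also, for each $A\in\{A^-,A^+\}$, with sign $1$ on $A$ and $-1$ elsewhere. With probability at least $1-3\delta/8$, none of the three events occurs. Assume this.

The first application gives $2^k|T_k|\le2N\le\alpha2^k$, so $\ell'$ exists and $\ell'\le k$. The other two give
$$2^{\ell'}\bigl(|T_{\ell'}\cap A|-|T_{\ell'}\setminus A|\bigr)\ \le\ (2|A|-N)+\epsilon N\ <\ 2-\epsilon N\ <\ 0.$$
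So $T_{\ell'}$ is nonempty, and each of $A^-$ and $A^+$ contains less than half of it. At least half of $T_{\ell'}$ lies at or below its median, and at least half lies at or above. Hence the median belongs to neither $A^-$ nor $A^+$. ∎

### 3.3 Complexity

**Lemma 4** *The sketch for the median occupies $O(\epsilon^{-2}\log(1/\delta)(\log N_{max})\sigma)$ bits. An update takes expected time $O(\log\log(1/\delta)+\log(1/\epsilon))$. A query takes time $O(\log\log N_{max}+\epsilon^{-2}\log(1/\delta))$.*

*Proof* Space is counted as in Lemma 3. An update calls *Insert* at most $\sum_{i\ge0}2^{-i}=2$ times in expectation. The sets $T_i$ decrease with $i$, so by Lemma 1 the condition $t_i<c-w$ is monotone in $i$, and binary search finds $\ell'$. Linear-time selection then finds the median in time $O(\alpha)$. ∎

## 4 Union of sketches

Suppose that each element is observed at exactly one aggregator. Suppose also that the aggregators use independent coins and the same $W$, $M$ and $\alpha$, with $V_{max}$ or $N_{max}$ valid for the union of their streams. The merging rule of [13] is as follows.

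**Procedure** *Union*

For each $j=0,\dots,M$:

1. Pool the two samples at level $j$ into $S_j$, and let $t_j$ be the larger of the two recorded timestamps.
2. Run Step 2 of *Insert* on $S_j$.

*Compactness of sketches.* Each merged sample has at most $\alpha$ elements, so the space bounds are unchanged.

*Losslessness of sketches.* Count every insertion or discard in either input sample as an insertion or discard in the merged sample.

**Lemma 5** *Under the assumptions above, Theorems 1 and 2 hold for the union of the streams when their sketches are merged along any tree.*

*Proof* Merging preserves three facts: $|S_j|\le\alpha$; $t_j$ is the largest timestamp discarded at level $j$; and every element discarded at that level was the oldest of more than $\alpha$ elements inserted at that level. The proof of Lemma 1 uses nothing else about the samples. The levels remain independent with the same distributions, so Lemma 2 holds too. The proofs of both theorems now apply as written. ∎

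## 5 Conclusions

We have derived the accuracy guarantees of [13] for the sum and the median from two facts. A sample loses an element of the window only when the window itself overfills it. The estimates at all levels up to a fixed one are likely to be accurate together, and their accuracy rules out overfilling at that level and above.

The proof uses the full independence of the coins in both (2) and (3). It does not cover sketches that draw their levels from hash functions of limited independence, and it would be interesting to find an equally short analysis for those.
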